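# Augustin Information in Gaussian Noise: Costa's Concavity at Every Order and Applications to Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**— The Augustin information $I_\alpha$, which determines the error exponents of constant-composition codes, is studied as a function of the SNR in the $n$-dimensional AWGN channel. For every input of finite variance and every order $0<\alpha\le\infty$, the function $\exp(2\min(\alpha,1)I_\alpha/n)$ is shown to be concave in the SNR, and the constant is best possible. Order 1 is Costa's entropy power inequality. For $\alpha\ge1/2$, a sharp bound on the second derivative yields a single-crossing property against white Gaussian inputs; this property fails for $\alpha<1/2$, $n\ge2$. For $\alpha\le1$, concavity also holds in the matrix SNR. Order $\infty$ shows that, for any finite constellation, the $2/n$-th power of the best worst-symbol probability of correct decision is concave in the SNR. Applications to power allocation, power/time sharing and fading are given for codes with a fixed input distribution.

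## I. INTRODUCTION

Loyka, Kostina and Gagnon [1] proved that the symbol error rate (SER) of the maximum-likelihood (ML) detector is convex in the SNR in dimensions 1 and 2. They deduced that neither power/time sharing nor fading can help there. In higher dimensions they obtained convexity at high SNR (see also [2]) and, for symmetric constellations, log-concavity of the probability of correct decision. It is natural to ask for a concavity law that governs error probabilities for all constellations, dimensions and SNRs, with or without coding.

Mutual information has such a law. Costa [3] proved that $\exp(2I/n)$ is concave in the SNR. Closely related are the I-MMSE identity [4], the single-crossing property of the MMSE [5] and the matrix versions in [6], [7]. Error probabilities, however, are governed by information measures of Rényi orders $\alpha\ne1$ [8]–[10]. Savaré and Toscani [11] proved a concavity theorem for Rényi entropy power, but with a nonlinear diffusion in place of the Gaussian channel. For Sibson's information in the Gaussian channel, an I-MMSE identity appears in [12].

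This paper proves Costa's theorem at every order, in the Gaussian channel itself, for the Augustin information. Orders below 1 control the random-coding and sphere-packing exponents, and orders above 1 control the strong converse exponent. Order $\infty$ gives an $n$-dimensional counterpart of the convexity theorem of [1].

For $\alpha>1$ we use the $L^2$ method for log-concave measures in the form of [13], with trace estimates in the spirit of [14]. Conditional log-concavity has also been used recently for spin glasses [15], [16]; in particular, [15] proves that the zero-field Ising free energy is concave in the squared inverse temperature. No symmetry of the input is assumed here.

## II. SYSTEM MODEL

The channel is

$$r=\sqrt\gamma\,s+z,\qquad z\sim N=\mathcal N(0,\mathbf I),\tag{1}$$

where $s\in\mathbb R^n$ is independent of $z$, $E|s|^2<\infty$, and $\gamma$ is the SNR. We write $\operatorname{Var}s=E|s-Es|^2$. A *constellation* is an input taking finitely many values $s_1,\dots,s_M$ with probabilities $P_i>0$. Logarithms are natural. Throughout,

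$$\theta=1-1/\alpha,\qquad \varepsilon=\alpha-1,\qquad \kappa=\min(\alpha,1).$$

For a random vector $y$ jointly distributed with $s$, let $D_y=E\,D(P_{y|s}\,\|\,\mathcal N(\sqrt\gamma s,\mathbf I))$. The Augustin information is

$$I_\alpha(\gamma)=\begin{cases}\inf_y\{I(s;y)-D_y/\theta\},&0<\alpha<1,\\ I(s;r),&\alpha=1,\\ \sup_y\{I(s;y)-D_y/\theta\},&1<\alpha\le\infty,\end{cases}\tag{2}$$

where $y$ ranges over vectors with $D_y<\infty$. For a constellation, (2) equals the usual expression $\min_Q\sum_iP_iD_\alpha(P_{r|s_i}\|Q)$, with $D_\alpha$ the Rényi divergence [9]. Only (2) is used below.

Put $x=\sqrt\gamma s$. Since $D_y=I(x;y)+D(P_y\|N)-E\,x\cdot y+E|x|^2/2$, both cases $\alpha\ne1$ can be written as

$$\theta I_\alpha=G(x)-\tfrac12E|x|^2,\qquad G(x)=\sup_y\Big\{E\,x\cdot y-D(P_y\|N)-\tfrac1\alpha I(x;y)\Big\}.\tag{3}$$

The *normalized slope* is $a(\gamma)=2\gamma I_\alpha'(\gamma)/n$, with the right derivative where necessary.

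*Example (Gaussian input; cf. [9], [10])*: $G$ is additive over independent coordinates, because both penalties in (3) are then superadditive. For Gaussian $x$ and given second moments, a jointly Gaussian pair minimizes both penalties. For scalar $x\sim\mathcal N(0,S)$ it remains to maximize

$$\sqrt S\,\nu\varrho-\tfrac12(\nu^2-1-\ln\nu^2)+\tfrac1{2\alpha}\ln(1-\varrho^2)$$

over the standard deviation $\nu$ of $y$ and the correlation $\varrho$. The optimum has $\nu^2=1/(1-a)$ and $\sqrt S\varrho=a\nu$, where $a\in(0,1)$ solves

$$S=S_\alpha(a):=\frac a\alpha+\frac{a^2}{1-a}.\tag{4}$$

Thus $s\sim\mathcal N(0,\sigma^2\mathbf I)$ has $I_\alpha(\gamma)=nC_\alpha(\gamma\sigma^2)$, where

$$C_\alpha(S_\alpha(a))=\tfrac12\big[a-\ln(1-a)-\varepsilon^{-1}\ln(1+\varepsilon a)\big],$$

read as a limit at $\alpha=1,\infty$. Differentiation shows that the parameter $a$ in (4) is the normalized slope of this input.

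## III. CONCAVITY IN SNR

**Theorem 1**: For every input with $E|s|^2<\infty$ and every $0<\alpha\le\infty$,

$$N_\alpha(\gamma)=\exp\Big(\frac{2\kappa}{n}I_\alpha(\gamma)\Big)\tag{5}$$

is concave in $\gamma\ge0$. In particular, $I_\alpha$ is concave. For each $n$ and $\alpha$, the statement becomes false if $\kappa$ is replaced by a larger constant.

**Proof**: Consider first a constellation and $\alpha<\infty$. Theorem 3 below (for $\alpha\ge1$) and Theorem 4 (for $\alpha\le1$) give $I_\alpha''\le-(2\kappa/n)(I_\alpha')^2$, that is, $N_\alpha''\le0$. The remaining cases are pointwise limits of these, by Lemma 1 of the Appendix.

For a white Gaussian input, (8) below is an equality. Its denominator tends to 1 as $\gamma\to\infty$ and to $1/\alpha$ as $\gamma\to0$. So the constant can exceed neither 1 nor $\alpha$. Q.E.D.

**Corollary 1.1**: $P_N\,N_\alpha(1/P_N)$ is concave in the noise power $P_N$.

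**Proof**: It is the perspective of a concave function.

At $\alpha=1$ this function is the entropy power of $s+\sqrt{P_N}z$, which is the form of the result in [3].

**Corollary 1.2**: Let the constellation be equiprobable, with a transitive group of isometries, and let

$$E_0(\rho,\gamma)=-\ln\int\Big(\sum_iP_i\,p(r|s_i)^{1/(1+\rho)}\Big)^{1+\rho}dr$$

be Gallager's function. Then $E_0(\rho,\gamma)/\rho$ is concave in $\gamma$ for every $\rho>-1$, $\rho\ne0$.

**Proof**: Put $\alpha=1/(1+\rho)$, so that $\theta=-\rho$, and take $c_i=-|x_i|^2/2$ in (14). The resulting law is invariant under the group, so its input marginal is uniform. This $c$ is therefore the minimizer in Lemma 2, which gives $E_0=\rho I_\alpha$. Q.E.D.

## IV. CONCAVITY OF THE PROBABILITY OF CORRECT DECISION

Let $P_{ci}$ be the probability of correct decision when $s_i$ is sent. Define

$$P_c^*(\gamma)=\sup\min_iP_{ci},$$

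where the supremum is over all detectors, including randomized ones. Thus $1-P_c^*$ is the least maximal error probability.

**Theorem 2**: For every finite set of points in $\mathbb R^n$, $(P_c^*)^{2/n}$ is concave in the SNR.

**Proof**: Let $\Delta(i|y)$ denote a detector. We have $I(s;y)=\sup_\Delta E\ln[\Delta(s|y)/P(s)]$. Insert this in (2), exchange the two suprema, and apply the Gibbs variational principle for each $i$. The result is

$$I_\infty=H(P)+\sup_\Delta\sum_iP_i\ln P_{ci}.\tag{6}$$

The achievable vectors $(P_{ci})$ form a convex set, and only those with positive entries need be considered. The sum in (6) is concave in this vector and linear in $P$. By the minimax theorem,

$$P_c^*(\gamma)^{2/n}=\min_P\,e^{-2H(P)/n}N_\infty(\gamma;P).\tag{7}$$

By Theorem 1 this is a minimum of concave functions. Q.E.D.

**Corollary 2.1**: For $n\le2$, the least maximal error probability is convex in the SNR. For any $n$, suppose the constellation is symmetric in the sense of [1], i.e. its conditional ML error rates coincide at every SNR. Then the ML probability of correct decision $P_c$ has concave $2/n$-th power.

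**Proof**: For $n\le2$, the map $t\mapsto t^{n/2}$ is increasing and concave. For a symmetric constellation $P_c^*=P_c$, since ML maximizes the average of the $P_{ci}$. Q.E.D.

The second statement strengthens the log-concavity in [1, Corollary 3.1].

For $n\ge3$, the worst symbol in Theorem 2 cannot be replaced by the average one. Fill a cube of volume $V$ with a fine grid, and add $\lceil V\rceil$ isolated points far away. In the limit of a fine grid, large separations and large $V$,

$$\frac{MP_c}V=\frac1V\int\max_ip(r|s_i)\,dr\longrightarrow1+\Big(\frac\gamma{2\pi}\Big)^{n/2}.$$

The $2/n$-th power of the limit is strictly convex.

## V. UNIVERSAL BOUNDS ON DERIVATIVES IN SNR

**Theorem 3**: For any constellation and $1/2\le\alpha<\infty$, the function $I_\alpha$ is smooth for $\gamma>0$, its normalized slope satisfies $0\le a<1$, and

$$\gamma^2I_\alpha''(\gamma)\le-\frac n2\cdot\frac{a^2}{1-\theta(1-a)^2}.\tag{8}$$

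The proof is given in the Appendix. The bound involves the constellation only through its dimension and its slope.

To interpret (8), define $\sigma^2(\gamma)=S_\alpha(a(\gamma))/\gamma$. By (4), this is the variance per dimension of the white Gaussian input that has the same slope at $\gamma$. We have

$$\gamma a'=a+\frac{2\gamma^2I_\alpha''}n,\qquad \frac{S_\alpha(a)}{S_\alpha'(a)}=a-\frac{a^2}{1-\theta(1-a)^2}.$$

Hence (8) says exactly that $d\sigma^2/d\gamma\le0$. In particular, white Gaussian inputs give equality at every order and SNR.

**Corollary 3.1** (single crossing): Let $E|s|^2<\infty$ and $1/2\le\alpha\le\infty$. Then $\sigma^2(\gamma)$ is nonincreasing and at most $\operatorname{Var}s/n$. If $I_\alpha(\gamma_0)=nC_\alpha(\gamma_0\sigma_0^2)$ for some $\gamma_0>0$, then

$$I_\alpha(\gamma)\ge nC_\alpha(\gamma\sigma_0^2)\ \ (\gamma\le\gamma_0),\qquad I_\alpha(\gamma)\le nC_\alpha(\gamma\sigma_0^2)\ \ (\gamma\ge\gamma_0).\tag{9}$$

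**Proof**: For a constellation and $\alpha<\infty$, monotonicity was just shown. By (19) and (20), $a\le\alpha\gamma\operatorname{Var}s/n$, so $\sigma^2(0+)\le\operatorname{Var}s/n$.

Both properties pass to the limits in Lemma 1. Indeed, derivatives of concave functions converge wherever the limit is differentiable, and the right derivative of the limit is right-continuous.

The difference $I_\alpha(\gamma)-nC_\alpha(\gamma\sigma_0^2)$ vanishes at 0 and at $\gamma_0$. Its derivative has the sign of $\sigma^2(\gamma)-\sigma_0^2$, so it can change sign only from positive to negative. This gives (9). Q.E.D.

**Corollary 3.2**: If $\alpha<1/2$ and $n\ge2$, some constellation violates (8).

**Proof**: Let $h(a)=a^2/(1-\theta(1-a)^2)$. Then $h''(1)=2(1+\theta)<0$. Take a Gaussian input with independent coordinates whose normalized slopes $a_j$ at $\gamma_0$ are close to 1 and not all equal. At $\gamma_0$,

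$$\gamma^2I_\alpha''=-\tfrac12\sum_jh(a_j)>-\tfrac n2\,h\Big(\tfrac1n\sum_ja_j\Big).$$

So $\sigma^2(\gamma)$ increases near $\gamma_0$. If all constellations obeyed (8), the limiting argument of Corollary 3.1 would exclude this. Q.E.D.

The threshold $\alpha=1/2$ corresponds to $\rho=1$, the end of Gallager's random-coding range.

## VI. CONCAVITY IN MATRIX SNR

For a positive semidefinite matrix $W$, let $I_\alpha(W)$ be the Augustin information of the channel $r=W^{1/2}s+z$. This model covers parallel channels, colored noise and MIMO channels known to the receiver.

**Theorem 4**: For $E|s|^2<\infty$ and $0<\alpha\le1$, the function $\exp(2\alpha I_\alpha(W)/n)$ is concave in $W$. Hence so is $I_\alpha(W)$.

The proof is given in the Appendix. We make no claim about the matrix case for $\alpha>1$.

## VII. APPLICATIONS

Fix a constellation with $M\ge2$ and its distribution $P$. For codes of composition $P$ and rate $R$, the random-coding, sphere-packing and strong converse exponent functions are [8]–[10]

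$$E_r=\max_{0\le\rho\le1}\rho\,(I_{1/(1+\rho)}-R),\quad E_{sp}=\sup_{\rho\ge0}\rho\,(I_{1/(1+\rho)}-R),\quad E_{sc}=\sup_{\alpha\ge1}\theta\,(R-I_\alpha).\tag{10}$$

The last one describes the decay of the probability of correct decoding, so smaller values are better.

*Power/Time Sharing for the Transmitter*: Suppose a fraction $\lambda_k$ of each codeword is sent at SNR $\gamma_k$, and each part has composition $P$. Then $I_\alpha$ in (10) is replaced by $\sum_k\lambda_kI_\alpha(\gamma_k)$.

**Theorem 5**: Compared with the constant SNR $\sum_k\lambda_k\gamma_k$, such sharing never increases $E_r$ or $E_{sp}$ and never decreases $E_{sc}$, in any dimension and at any rate. Moreover, $E_{sc}$ is convex in $\gamma$.

**Proof**: Apply Theorem 1 and Jensen's inequality at each order. Also, $E_{sc}$ is a supremum of convex functions. Q.E.D.

*Optimum Power Allocation*: Consider parallel channels with gains $g_k>0$, independent constellations and a total power constraint. For each $\rho\ge0$ one maximizes $\sum_kI_\alpha^{(k)}(g_kp_k)$ over the powers $p_k$, with $\alpha=1/(1+\rho)$. Each term is strictly concave, since $I_\alpha''\le-(2\kappa/n)(I_\alpha')^2$ and $I_\alpha'>0$ by (20). The maximizer is therefore unique, and it is characterized by the Kuhn–Tucker conditions.

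Maximizing $E_r$ thus reduces to a one-dimensional search over convex programs. At $\rho=0$ the program is mercury/waterfilling [17]. By Theorem 4, the programs remain convex when a single multidimensional constellation is spread across the channels.

*Implication for Fading Channels*: Let the positive definite matrix SNR $W$ be drawn independently for each channel use, independently of the input. Assume that it has finite mean and is known to the receiver.

**Theorem 6**: The exponents $E_r$ and $E_{sp}$ of this channel are at most those of the non-fading channel with matrix SNR $EW$.

**Proof**: The output is now $(r,W)$. For $\alpha<1$, test the infimum in (2) by leaving the law of $W$ unchanged and using, for each $W$, the optimizer of Lemma 2. This bounds the Augustin information by $E\,I_\alpha(W)$, which is at most $I_\alpha(EW)$ by Theorem 4. Q.E.D.

## IX. APPENDIX

At $\alpha=1$, Theorems 3 and 4 are known. They follow from the formulas $\frac12E\operatorname{tr}HA$ and $-\frac12E\operatorname{tr}(HAHA)$, with $A=\operatorname{Cov}(s|r)$, for the first two derivatives of $I_1(\mathbf I+tH)$ at $t=0$ [6], [7]. Below, $\alpha\ne1$.

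### A. Reduction to constellations

**Lemma 1**: If $E|s|^2<\infty$, then $I_\alpha$ is a pointwise limit of the Augustin informations of constellations that converge to $s$ in $L^2$. Also, $I_\alpha(W+\eta\mathbf I)\to I_\alpha(W)$ as $\eta\downarrow0$. For a constellation, $I_\alpha\to I_\infty$ as $\alpha\to\infty$.

**Proof**: Let $\|\cdot\|$ be the $L^2$ norm. Taking $y\sim N$ independent of $x$ shows that $G\ge0$. The Gibbs principle gives $D(P_y\|N)\ge\|y\|^2/4-(n/2)\ln2$. So only vectors with $\|y\|\le C$ matter in (3), where $C$ depends only on $n$ and an upper bound for $\|x\|$.

Let $x'$ be a function of $x$. Any $y$ coupled with $x$ has $I(x';y)\le I(x;y)$. Any $y$ coupled with $x'$ extends to a Markov chain $x\to x'\to y$, for which $I(x;y)=I(x';y)$. Hence $|G(x)-G(x')|\le C\|x-x'\|$, and the first two claims follow.

The last claim follows from (3) and $0\le I(x;y)\le\ln M$. Q.E.D.

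From now on, $\alpha<\infty$ and $x$ is a constellation with $M\ge2$ points. The case $M=1$ is trivial.

### B. The optimizing law

For $c\in\mathbb R^M$, define

$$U(y)=\frac1\alpha\ln\sum_iP_ie^{\alpha(x_i\cdot y+c_i)},\tag{11}$$

$$\Gamma(c)=\ln Ee^{U(z)}-\sum_iP_ic_i,\tag{12}$$

$$\pi_i(y)=P_ie^{\alpha(x_i\cdot y+c_i-U(y))},\qquad q(y)\propto e^{U(y)-|y|^2/2},\tag{13}$$

and the joint law

$$\mu(x_i,y)=\pi_i(y)q(y).\tag{14}$$

For a function $f(x,y)$, write $\bar f=E_\mu[f|y]$ and $\tilde f=f-\bar f$. Set

$$B(f)=\operatorname{Var}\bar f+\alpha E\tilde f^2 .$$

The function $U$ is Lipschitz, so the densities have Gaussian tails. The explicit functions used below have polynomially bounded derivatives. This justifies differentiation under the integral sign and integration by parts.

**Lemma 2**: $G(x)=\min_c\Gamma(c)$. A vector $c$ is a minimizer exactly when $\mu$ has input marginal $P$, and then $\mu$ attains (3). For a smooth curve of invertible matrices $T(t)$, the function $G(Tx)$ is smooth. At a point where $T=\mathbf I$,

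$$G'=E\,(T'x)\cdot y,\qquad G''=E\,(T''x)\cdot y+\min_kB\big((T'x)\cdot y+k(x)\big),\tag{15}$$

with expectations under the optimal $\mu$.

**Proof**: For any coupling of $x$ and $y$, the Gibbs principle gives

$$E[x\cdot y+c_x]-\tfrac1\alpha I(x;y)\le EU(y),\qquad EU(y)-D(P_y\|N)\le\ln Ee^{U(z)}.$$

So $G\le\Gamma(c)$. Both inequalities are equalities under $\mu$, provided its input marginal is $P$. That condition is the same as $\nabla_c\Gamma=0$.

The function $\Gamma$ is unchanged when a constant is added to $c$. It is coercive modulo constants, because $\Gamma\ge\max_ic_i-\sum_iP_ic_i-\text{const}$. Its Hessian in a direction $k$ is $B(k(x))$, which is positive unless $k$ is constant. So a minimizer exists, is unique modulo constants, and is smooth in $t$ by the implicit function theorem.

Along the curve $T(t)$, with $c$ moving linearly in direction $k$, put $f=(T'x)\cdot y+k(x)$. Then

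$$U'=\bar f,\qquad U''=\overline{(T''x)\cdot y}+\alpha\overline{\tilde f^2},\qquad \Gamma''=EU''+\operatorname{Var}U'.$$

The second derivative of a nondegenerate minimum is the minimum of these second derivatives over $k$. This gives (15). Q.E.D.

### C. Integration by parts

All expectations are now under the optimal $\mu$, and gradients are in $y$. Put

$$m=\bar x=\nabla U,\qquad A=\nabla^2U=\alpha\,\overline{\tilde x\tilde x^T},\qquad a=\tfrac1nE\operatorname{tr}A,\qquad u=1-a.$$

Equation (20) will show that $a$ is the normalized slope. Since $\nabla\pi_i=\alpha\pi_i(x_i-m)$,

$$\nabla\bar f=\overline{\nabla f}+\alpha\,\overline{f\tilde x}.\tag{16}$$

Given $x$, the density of $y$ is proportional to $e^{-V}$, where $\nabla V=y-m-\alpha\tilde x$ and $\nabla^2V=\mathbf I+\varepsilon A$. For a vector field $v(x,y)$, let $\delta v=v\cdot\nabla V-\operatorname{div}v$. Integration by parts gives

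$$E[f\,\delta v\,|\,x]=E[v\cdot\nabla f\,|\,x],\qquad E(\delta v)^2=E\big[\operatorname{tr}((\nabla v)^2)+|v|^2+\varepsilon v^TAv\big].\tag{17}$$

By (16), $\overline{\delta v}=\bar v\cdot(y-m)-\operatorname{div}\bar v$. This is the corresponding operator for the density $q$, whose potential has Hessian $\mathbf I-A$. Hence

$$E(\overline{\delta v})^2=E\big[\operatorname{tr}((\nabla\bar v)^2)+|\bar v|^2-\bar v^TA\bar v\big].\tag{18}$$

The definition of $A$, and $E\delta v=0$ applied to $v=m$ and $v=y-m$, give

$$E|\tilde x|^2=na/\alpha,\qquad E\,m\cdot(y-m)=na,\qquad E|y-m|^2=nu.\tag{19}$$

In particular, $0<a<1$. In the same way $E\,m(y-m)^T=EA$, so that $E\,xy^T=E\,xx^T+\theta EA$.

Let $J(t)=I_\alpha(t^2\gamma)$. By (3) and (15), at $t=1$,

$$J'=2\gamma I_\alpha'=na,\qquad \theta J''=\min_kB(x\cdot y+k)-E|x|^2.\tag{20}$$

Define

$$p=\frac1{\alpha(1-\theta u^2)},\qquad\text{so that}\quad 1-p=\varepsilon a(1+u)p.$$

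Since $4\gamma^2I_\alpha''=J''-J'$, inequality (8) is equivalent to

$$J''\le n(a-2\alpha pa^2).\tag{21}$$

### D. Orders below one

Here $\theta<0$, so a lower bound on $B$ is needed. If $E\psi=0$, then

$$B(f)\ge2E\psi f-E\bar\psi^2-\tfrac1\alpha E\tilde\psi^2=2E\psi f-\tfrac1\alpha E\psi^2-\theta E\bar\psi^2.$$

Take $\psi=\delta v$ and use (17) and (18):

$$B(f)\ge2E\,v\cdot\nabla f-E|\bar v|^2-\tfrac1\alpha E\big[\operatorname{tr}((\nabla v)^2)+|\tilde v|^2\big]-\theta E\big[\operatorname{tr}((\nabla\bar v)^2)+\tilde v^TA\tilde v\big].\tag{22}$$

The right side does not change when a function $k(x)$ is added to $f$.

**Proof of Theorem 4**: By Lemma 1, we may assume that the input is a constellation and $W$ is positive definite. Since $G$ is rotation invariant, we may absorb $W^{1/2}$ into the input. It then suffices to differentiate $I_\alpha(\mathbf I+tH)$ at $t=0$, for symmetric $H$.

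Apply (15) to $T=(\mathbf I+tH)^{1/2}$, for which $T'=H/2$ and $T''=-H^2/4$:

$$I_\alpha'=\tfrac12E\operatorname{tr}HA,\qquad 4\theta I_\alpha''=\min_kB(x^THy+k)-E|Hx|^2-\theta E\operatorname{tr}HAH.$$

In (22) take $v=Hm+\alpha H\tilde x$. Then $\nabla\bar v=HA$ and $\nabla v=-\varepsilon HA$, and we obtain

$$B(x^THy+k)\ge E|Hm|^2+E\operatorname{tr}HAH-2\varepsilon E\operatorname{tr}(HAHA).$$

Also $E|Hx|^2=E|Hm|^2+\frac1\alpha E\operatorname{tr}HAH$. Therefore $4\theta I_\alpha''\ge-2\varepsilon E\operatorname{tr}(HAHA)$. Dividing by $4\theta<0$,

$$I_\alpha''\le-\frac\alpha2E\operatorname{tr}\big((A^{1/2}HA^{1/2})^2\big)\le-\frac\alpha{2n}(E\operatorname{tr}HA)^2=-\frac{2\alpha}n(I_\alpha')^2.$$

This is the required concavity. Q.E.D.

**Proof of Theorem 3 for $1/2\le\alpha<1$**: Let $\tau=\frac1nE\operatorname{tr}A^2\ge a^2$. In (22) take $f=x\cdot y+k$ and

$$v=m+\alpha p\tilde x+\lambda(y-m),\qquad\lambda=-\varepsilon pa^2.$$

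Then $\nabla\bar v=A+\lambda(\mathbf I-A)$ and $\nabla v=\nabla\bar v-\alpha pA$. Using (19) and (20) and collecting terms,

$$\theta J''\ge n\big[\theta a-\lambda^2u-(1-p)^2a-2\varepsilon p^2\tau\big]-E\operatorname{tr}\big((\nabla\bar v-pA)^2\big).$$

Here $\nabla\bar v-pA=\varepsilon pa(2A-a\mathbf I)$, so the last expectation is $n\varepsilon^2p^2a^2[a^2+4(\tau-a^2)]$. Moreover,

$$\lambda^2u+(1-p)^2a+\varepsilon^2p^2a^4=2\varepsilon a^2p(1-p).$$

It follows that

$$\theta J''/n\ge\theta a-2\varepsilon pa^2-2\varepsilon p^2(1+2\varepsilon a^2)(\tau-a^2).$$

For $-1/2\le\varepsilon<0$, the term containing $\tau-a^2$ contributes a nonnegative amount. Dropping it and dividing by $\theta=\varepsilon/\alpha<0$ gives (21). Q.E.D.

### E. Orders above one

Now $\varepsilon>0$, and an upper bound on $\min_kB$ is needed. We first bound the part of $x\cdot y$ that is orthogonal to all functions of $x$ alone and of $y$ alone. We then subtract a suitable multiple of that part before applying (17).

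Call $v$ a *test field* if $v(x_i,\cdot)=\nabla\eta_i$ with $\eta_i\in C_c^\infty(\mathbb R^n)$ for each $i$. We use the following standard fact [13]:

*Every $\psi\in L^2(\mu)$ with $E[\psi|x]=0$ is an $L^2$ limit of functions $\delta v$ with $v$ a test field.*

To recall its proof, fix $x$ and let $g$ be orthogonal to all $\delta\nabla\eta$. By elliptic regularity, $g$ is smooth and $\delta\nabla g=0$. Hence $E|\nabla(\chi g)|^2=Eg^2|\nabla\chi|^2$ for every smooth cutoff $\chi$. Letting $\chi\to1$ shows that $g$ is constant.

For a test field, define

$$d=\tfrac1nE\operatorname{div}v,\qquad b=\tfrac\alpha nE\,v\cdot\tilde x=\tfrac\alpha nE\,\tilde v\cdot\tilde x.$$

The identity $E\delta v=0$ reads $E\,v\cdot(y-m)=n(d+b)$. The Cauchy–Schwarz inequality and (19) give

$$E\operatorname{tr}((\nabla v)^2)\ge nd^2,\qquad \varepsilon E\,\tilde v^TA\tilde v\ge n\theta b^2,\qquad E|\tilde v|^2\ge\frac{nb^2}{\alpha a},\tag{23}$$

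$$E|v-x|^2=E|\bar v-m|^2+E|\tilde v-\tilde x|^2\ge\frac{n(d+b-a)^2}u+\frac{n(b-a)^2}{\alpha a}.\tag{24}$$

The first bound in (23) uses the symmetry of $\nabla v$. The second uses the facts that $\tilde x$ lies in the range of $A$ and that $E\,\tilde x^TA^+\tilde x\le n/\alpha$, where $A^+$ is the pseudoinverse.

Among the functions $f_0=x\cdot y+k_0(x)$, choose one that minimizes $E\tilde f_0^2$, and put $w=\tilde f_0$. Then $\bar w=0$, and the normal equations give $E[w|x]=0$. Consequently $E[w\,x\cdot y]=Ew^2$.

**Lemma 3**: With $L=1+(2\alpha-1)a$, we have $Ew^2\le na/(\alpha L)$.

**Proof**: Take test fields with $\delta v\to w$. Pairing $\delta v$ with $x\cdot y-U$, whose gradient is $\tilde x$, gives $b\to b_*=\alpha Ew^2/n$. Pairing it with $|y|^2/2-U$, whose gradient is $y-m$, gives $d+b\to0$. By (17) and (23),

$$Ew^2\ge nb_*^2\Big(1+\frac1{\alpha a}+\theta\Big)=\frac{\alpha L}{na}(Ew^2)^2.$$

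Q.E.D.

**Proof of Theorem 3 for $\alpha>1$**: Let $f=x\cdot y+k(x)$ attain the minimum in (20), normalized so that $Ef=0$. The normal equations say that $f+\varepsilon\tilde f=\bar f+\alpha\tilde f$ has zero mean given $x$. For a real number $\omega$, put

$$g=\tilde f-\omega w,\qquad\psi=f+\varepsilon g.$$

Then $\bar g=0$ and $E[\psi|x]=0$. Since $Efw=E\tilde fw=Ew^2$, expanding the squares gives

$$B(f)=E\psi^2-\alpha\varepsilon Eg^2+\varepsilon\omega^2Ew^2.\tag{25}$$

By (16), $\nabla\tilde f=\tilde x-\alpha\overline{\tilde f\tilde x}$, and the same formula holds for $w$. Hence

$$\nabla\psi=x+\varepsilon(1-\omega)\tilde x-\alpha\varepsilon\,\overline{g\tilde x}.$$

For any test field $v$,

$$E\psi^2=E(\psi-\delta v)^2+2E\,v\cdot\nabla\psi-E(\delta v)^2.$$

Substitute this in (25). Use (17), (20) and $E\,v^TAv=\alpha E(\bar v\cdot\tilde x)^2+E\,\tilde v^TA\tilde v$. The result is the identity

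$$\begin{aligned}\theta J''={}&E(\psi-\delta v)^2+\varepsilon\omega^2Ew^2+2n\theta(1-\omega)b-E\operatorname{tr}((\nabla v)^2)\\&-E|v-x|^2-\varepsilon E\,\tilde v^TA\tilde v-\alpha\varepsilon E(g+\bar v\cdot\tilde x)^2.\end{aligned}$$

Drop the last square. Apply Lemma 3, (23), (24) and the elementary bound

$$d^2+\frac{(d+b-a)^2}u\ge\frac{(b-a)^2}{1+u}.$$

Letting $\delta v\to\psi$, we obtain

$$\frac{\theta J''}n\le\frac{\theta\omega^2a}L+\max_{b\in\mathbb R}F(b),\tag{26}$$

where

$$F(b)=2\theta(1-\omega)b-\theta b^2-(b-a)^2\Big(\frac1{\alpha a}+\frac1{1+u}\Big).$$

Choose $\omega=Lp$. The function $F$ is a concave quadratic, and

$$\tfrac12F'(ap)=\frac{2(1-p)}{1+u}-2\varepsilon ap=0,$$

so its maximum is at $b=ap$. The right side of (26) therefore equals

$$\theta a-\frac{2a(1-p)^2}{1+u}-2\varepsilon a^2p^2=\theta a-2\varepsilon pa^2.$$

Dividing by $\theta=\varepsilon/\alpha>0$ gives (21). Q.E.D.
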